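# The Optimal Trade-off between Chain-of-Thought Length and Sample Complexity in Tractable Universal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi et al. (2025) show that $S$-state Turing machines running for $T$ steps can be learned in $\mathrm{poly}(T)$ time from $O(S\log S)$ chains of thought, each a complete trace of $T$ tokens. We study how far the length and the number of chains can be reduced together. For programs with $s$-bit descriptions and chains of $b$ bits, $\Omega(s/b)$ examples are necessary in the worst case. We construct base classes for which a polynomial-time learner attains this bound, up to an additive logarithm, under every input distribution. This holds for all $b\ge 2\log s$, and for all $b\ge1$ when prompts have length at most $b\sqrt s$. For Turing machines with $\log T=O(S)$, chains of $O(\log S)$ bits thus need no more examples, up to a constant, than complete traces. We also locate the length at which universal learning by elimination becomes possible: $\log s-\log\log s\pm O(1)$ bits.

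## 1 Introduction

Chain-of-Thought (CoT) supervision can make an intractable learning problem easy. Joshi et al. (2025) formalize this in a model where one next-token generator is iterated. They ask for a base class with three properties. It should express every short and fast program, its sample complexity should be governed by program length, and training should take time polynomial in the runtime. Their solution writes out the entire computation. So do the universal constructions of Malach (2024) and of Magen, Joshi and Vardi (2026).

We ask how much supervision these three properties require. A chain of $b$ bits carries at most $b$ bits about the target, so an $s$-bit program should need about $s/b$ examples. We show that this count is achievable in polynomial time. Once chains have logarithmic length, computational tractability costs only a constant factor and an additive logarithm in the worst-case sample complexity.

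The difficulty is that the base class is fixed first, and learning must then succeed under **every** distribution. A natural attempt lets the chain on an $n$-bit prompt $x$ be $v(x)P$, where $P\in\mathbb F_2^s$ is the program and $v(x)$ is a random $b\times s$ matrix. But if $n\ge 2bs$, some $2^{n/2}$ prompts share one matrix. Under a distribution on those prompts, every chain repeats the same $b$ bits. We need chains that can be decoded efficiently from *any* $O(s/b)$ distinct prompts.

After setting up the model (Section 2), we give the lower bound and a matching construction for chains of at least logarithmic length (Section 3). We then show that shorter chains require a different kind of learner, and construct one that is optimal for short prompts (Section 4). Section 5 specializes the results to Turing machines.

## 2 Universal Learning with a Short Chain of Thought

We use the model of Joshi et al. (2025) with binary tokens. A *generator* is a map $f:\{0,1\}^*\to\{0,1\}$. Starting from a prompt $x$, it repeatedly appends its output to its input. We run it for $b+1$ steps, and call the first $b$ tokens the *thought* and the last token the *answer*. Logarithms are base two.

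A base class $\mathcal F$ of generators is *CoT-learnable* with sample complexity $m^{\sf CoT}(\varepsilon,\delta)$ if some learner has the following guarantee for every $f_*\in\mathcal F$ and every prompt distribution. Given that many i.i.d. prompts with their thoughts and answers, it returns, with probability at least $1-\delta$, a predictor of the answer with error at most $\varepsilon$.

**Definition 1 (Program Family).** A program family is a map $\mathrm{Eval}:\{0,1\}^s\times\{0,1\}^n\to\{0,1\}$ computable in time $t$. Its hypothesis class is $\mathcal H=\{\mathrm{Eval}(P,\cdot):P\in\{0,1\}^s\}$.

**Definition 2 (Realization).** A *$b$-bit realization* of $\mathcal H$ is a base class such that each function in $\mathcal H$ is the answer map, after $b+1$ steps, of one of its generators. It is *tractable* if its generators have descriptions of length $\mathrm{poly}(s,n)$ and run in time $\mathrm{poly}(s,n,t)$, and the learner runs in time $\mathrm{poly}(s,n,t,1/\varepsilon,\log(1/\delta))$.

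We assume $s\ge4$ and $1\le b\le s$. At $b=s$ the thought can print the program. At $b=0$ the problem is ordinary PAC learning, which is intractable for general programs if pseudorandom functions exist (Valiant, 1984; Goldreich, Goldwasser and Micali, 1986).

**Time-Invariance.** We specify a generator by a thought map and an answer map on $\{0,1\}^n$. Such a pair defines a single time-invariant generator. It reads the prompt from the first $n$ symbols of its input, and uses the input length to decide which token is due.

**Keys.** Our base classes depend on a public random string of length $\mathrm{poly}(s,n)$, the *key*, which the generators and learner know. It is drawn once for each $(s,n,b)$. With probability at least $1-2^{1-s}$ it works simultaneously for all program families, targets and distributions, including those chosen with knowledge of the key. No cryptographic assumption is used.

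## 3 Statistical and Computational Complexity for General Programs

Table 1 summarizes the bounds. Throughout, $\lambda=\min\{s,\log(sn)\}$. Complete proofs for this section are in Appendix B.

| Thought length $b$ | Sample complexity | Learner | Result |
|---|---|---|---|
| any | $\Omega(\mathrm{VCdim}(\mathcal H)/b)$ | unrestricted | Theorem 3.1 |
| $\log s-\log\log s+O(1)$ | $O(s)$ | polynomial time | Theorem 3.2 |
| at least $2\log s$ | $O(s/b+\lambda)$ | polynomial time | Theorem 3.2 |
| at least $1$ | $O(s/b+n^2/b^3+\lambda)$ | polynomial time | Theorem 4.2 |

*Table 1: Bounds for constant $\varepsilon$ and $\delta$. The lower bound applies to every realization, once the VC dimension exceeds a constant multiple of $b$.*

### 3.1 Learnability and Sample Complexity

The benchmark comes from the hard distribution of Ehrenfeucht et al. (1989) and an entropy count.

**Theorem 3.1.** *Suppose $\mathrm{VCdim}(\mathcal H)=v+1$ with $v\ge12(b+1)$. For $\varepsilon\le1/16$ and $\delta\le1/8$, every $b$-bit realization of $\mathcal H$ has*
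$$m^{\sf CoT}\ \ge\ \max\left\{\frac{v}{192(b+1)\varepsilon},\ \frac{\ln(1/(2\delta))}{4\varepsilon}\right\}.$$

Turing machines have $v=\Omega(s)$, as we check in Section 5. Our main result matches this bound in polynomial time. Let $\beta=\lceil\log s\rceil$, and let $K$ be the least power of two with $K\ge s/\beta$.

**Theorem 3.2.** *For every program family and every $b\ge\log K+2$, there is a tractable $b$-bit realization with*
$$m^{\sf CoT}=O\left(\frac1\varepsilon\left(\frac{s}{b-\log K}+\lambda+\log\frac1\delta\right)\right).$$
*In particular, $m^{\sf CoT}=O\big((s/b+\lambda+\log(1/\delta))/\varepsilon\big)$ for all $b\ge2\log s$. The generator for a program $P$ is described by $P$ itself.*

At the shortest permitted length, $b=\log K+2$, the bound is $O((s+\log(1/\delta))/\varepsilon)$. It depends on neither the prompt length nor the runtime.

### 3.2 Construction and Proof Sketch of Theorem 3.2

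Pad a program with zeros and cut it into $K$ blocks of $\beta$ bits. It becomes a root-to-leaf path in a tree of depth $K$ and arity $2^\beta$, whose nodes are sequences of blocks.

Let $\ell$ be the largest power of two with $\ell\le\min\{K,(b-\log K)/2\}$, and put $G=K/\ell$. Take $2K$ colors, divided into $G$ groups of size $2\ell$. The key is a hash function assigning a color $\chi(w,x)$ to each non-root node $w$ and prompt $x$.

On any prompt, the path of $P$ uses at most $K$ colors. Some group therefore has at most $\ell$ used colors, and so at least $\ell$ unused ones.

> **Thought of $P$ on $x$.** Find the first group with at least $\ell$ colors missing from the path of $P$. Output the group's index and a mask marking its first $\ell$ missing colors.

This takes $\log G+2\ell\le b$ bits, and we pad to length $b$.

> **Decoding rule.** Given distinct prompts $x_1,\dots,x_m$ whose thoughts name color sets $C_1,\dots,C_m$, call a node $w$ *alive* if $\chi(w,x_i)\notin C_i$ for all $i$. Search from the root through alive nodes, and return the programs at the leaves reached.

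The true path is always alive. Each thought constrains every level of the tree at once, so the choice of prompts cannot confine the information to one part of the program. For fixed data, each example eliminates a given node with probability $1/(2G)$ over the key. After $O(G\beta)$ examples, the search is a subcritical branching process.

An adversary can choose prompts that keep extra nodes alive. However, the data have only $m(n+b)$ bits, and each additional alive node costs a constant factor in probability. A union bound shows that the search tree has polynomial size for all possible data. The answers on a few further examples then select a program from the list.

## 4 Chains of Sublogarithmic Length

Complete proofs for this section are in Appendix C.

### 4.1 A Sharp Threshold for Learning by Elimination

Our decoder only asks whether certain events occur in the data. The universal learner of Joshi et al. (2025) has the same form: it records which transitions occur in the traces.

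**Definition 3 (Elimination Query).** An elimination query of tolerance $\tau$ is a predicate of the prompt and the generated tokens. The oracle must reply *yes* if the predicate has probability at least $\tau$, and *no* if it has probability zero. Otherwise either reply is allowed.

This is a weak form of the statistical queries of Kearns (1998). Call a distribution *diffuse* if each prompt has mass at most $2^{-s/2}$.

**Theorem 4.1.** *Let $s$ be sufficiently large.*

*(a) For $b=\log K+2$, the realization of Theorem 3.2 can be learned to error $\varepsilon$ on diffuse distributions with $\mathrm{poly}(s,n)$ elimination queries of tolerance $\varepsilon/\mathrm{poly}(s,n)$.*

*(b) Consider any $b$-bit realization of the parities on $\{0,1\}^s$. Suppose a randomized learner makes $Q$ elimination queries of tolerance $\tau$, and has error at most $1/4$ with probability at least $2/3$ for every target and diffuse distribution. Then*
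$$b\ \ge\ \log s-\log\log(10sQ/\tau)-3 .$$

For $n$, $Q$ and $1/\tau$ polynomial in $s$, the threshold is thus $\log s-\log\log s\pm O(1)$. Part (b) places no computational restriction on the generators or the learner.

### 4.2 Optimal Sample Complexity at Every Length, for Short Prompts

An algebraic learner can work with shorter chains.

**Theorem 4.2.** *For every program family and every $b\ge1$, there is a tractable $b$-bit realization with*
$$m^{\sf CoT}=O\left(\frac1\varepsilon\left(\frac sb+\frac{n^2}{b^3}+\lambda+\log\frac1\delta\right)\right).$$

When $n\le b\sqrt s$, the second term is dominated by the first.

The construction repairs the linear attempt from the introduction. Put
$$r=\lceil 2n/b\rceil,\qquad E=s+r^2,\qquad D=14E,\qquad N=11E.$$
The key contains $N$ independent, uniformly random functions of degree at most two on $\mathbb F_2^D$. Let $U$ be their common zero set. The key also contains a hash function $v$ from prompts to $b\times D$ matrices.

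> **Generators.** There is one generator for each $u\in U$. Its thought on $x$ is $v(x)u$. Its answer is $\mathrm{Eval}(P,x)$, where $P$ is the first $s$ bits of $u$.

Any $O(D/b)$ distinct prompts confine $u$ to an affine subspace $W$ of dimension less than $r$. This subspace can be exponentially large, and we must find $u$ in it however $W$ was chosen.

We show that the quadratic equations, restricted to any such $W$, span almost all quadratic functions on $W$. As a consequence, when a hyperplane cuts $W$ in two, the equations imply many new linear constraints on at least one half. If $u$ often lies in such a half, a random cut reduces the dimension by a constant factor. If it rarely does, then identifying the other half predicts which side contains $u$, and these predictions determine $u$.

**Remark 4.1.** Every program is a prefix of some $u\in U$, and the corresponding generator runs in polynomial time. We do not know how to find such a $u$ efficiently from the program. Neither the learner nor the desiderata of Joshi et al. require this. Theorem 3.2 has no such limitation.

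## 5 Universality for Turing Machines

Following Joshi et al. (2025), let $\mathsf{TM}(S,T)$, for $S\le T$, be the functions computed by $S$-state machines in $T$ steps. The head starts on the blank to the right of the input. Each step reads $0$, $1$ or a blank, writes a bit, and moves by at most one cell. The output is the bit written at step $T$.

There are $(6S)^{3S}$ transition tables, so we take $s=\lceil3S\log(6S)\rceil$. Consider inputs of length at most $n_0$, where $2\log S\le n_0\le\infty$, and put $n=\min\{n_0,T\}+1$. Only the last $n-1$ input bits can affect the output. Our pre-processing keeps these bits (all of a shorter input), prepends a $1$, and pads on the left with zeros to length $n$. This gives a program family with $t=\mathrm{poly}(T)$.

**Theorem 5.1 (Optimal Universality).** *Let $S$ be sufficiently large, $\varepsilon\le1/16$, $\delta\le1/8$ and $1\le b\le s/\log(sn)$. Suppose $b\ge2\log s$ or $n\le b\sqrt s$. Then the least sample complexity over all $b$-bit realizations of $\mathsf{TM}(S,T)$ and all learners is*
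$$\Theta\left(\frac1\varepsilon\left(\frac{S\log S}{b}+\log\frac1\delta\right)\right),$$
*and it is attained in time $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$. In contrast, learning from complete traces requires $\Omega(S/\varepsilon)$ examples.*

The proof is in Appendix D. Theorem 6.1 of Joshi et al. uses $T$ tokens per example and $O((S\log S+\log(1/\delta))/\varepsilon)$ examples. Theorem 3.2 gives the same sample bound with $\log S+O(1)$ bits per example, for every $T$. If $\log T=O(S)$, then $O(\log S)$ bits give $O(S/\varepsilon)$ examples at constant confidence, which no learner can improve on using complete traces. If $\log T=o(S)$, any $b=\omega(\log S)$ does asymptotically better than complete traces.

## 6 Discussion and Future Directions

In the range of Theorem 5.1, the total supervision needed for tractable universal learning is proportional to the description length of the program. It can be divided freely between the number of chains and their length.

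Our thoughts are encodings of the program, and our generators perform a whole polynomial-time computation in one step. They are not models of natural reasoning. They show that expressivity, sample complexity and training time do not by themselves force long chains. An argument for long chains must also use the simplicity of each generation step.

**Relationship to Work on CoT Learning.** Malach (2024) introduced chain length as a complexity measure. Altabaa, Montasser and Lafferty (2025) quantify the statistical information in a given chain. Hanneke, Mehalel and Moran (2026), Li (2026), and Altabaa, Lafferty and Montasser (2026) give length-independent sample bounds for a given base class. Magen, Joshi and Vardi (2026) obtain universality with a single neuron, using chains and sample sizes polynomial in the runtime. We instead optimize over the base class, subject to a length budget and polynomial time.

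Supervision by intermediate values goes back to Rivest and Sloan (1988). Encoding the target in the data is known as collusion in the teaching literature (Goldman and Mathias, 1996). There the teacher chooses the examples, whereas here an adversary chooses their distribution.

**Relationship to Coding Theory.** The decoder of Section 3 combines elimination by negative tests, as in group testing (Kautz and Singleton, 1964), with sequential decoding of random tree codes (Fano, 1963). Guruswami and Xing (2012) also prune candidates level by level using hashes of prefixes. The missing-color rule is what supplies a negative test for every program on every prompt.

The set $U$ of Section 4 is subspace-evasive in the sense of Pudlák and Rödl (2004), and Lemma C.1 is the standard random construction of such sets applied to prompts. Dvir and Lovett (2012) build evasive sets from varieties over large fields, with intersection bounds exponential in the subspace dimension. Our procedure is polynomial in that dimension. It uses linearization (Kipnis and Shamir, 1999) and self-correction of linear functions (Blum, Luby and Rubinfeld, 1993).

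**Further Open Questions.** We do not determine the optimal tractable sample complexity when both $b<2\log s$ and $n>b\sqrt s$. Can constant-length thoughts give $O(s)$ examples for arbitrarily long prompts? Theorem 4.1 excludes only elimination learners. Is the additive term $\lambda$ necessary when $b>s/\log(sn)$? Can the keys be made explicit, and can the generators of Theorem 4.2 be found efficiently?

## Appendix A: Technical Preliminary

**Hashing.** A random polynomial of degree less than $k$ over $\mathbb F_{2^{\max(a,c)}}$, truncated to $c$ bits, gives a map $\{0,1\}^a\to\{0,1\}^c$ whose values at any $k$ distinct points are independent and uniform (Wegman and Carter, 1981). Its description length and evaluation time are $\mathrm{poly}(a,c,k)$. Both $\chi$ and $v$ have this form.

**From Decoding to Learning.** An *$(m,L)$-decoder* is a randomized $\mathrm{poly}(s,n)$-time algorithm with the following guarantee. Given any $m$ distinct prompts and their thoughts under any generator in the class, it lists at most $L$ programs. With probability at least $1/2$, one of them computes that generator's answer map.

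**Lemma A.1.** *A base class with an $(m,L)$-decoder is CoT-learnable in polynomial time from $O((m+\log L+\log(1/\delta))/\varepsilon)$ examples.*

*Proof.* Draw $M=\lceil(2m+8\ln(3/\delta))/\varepsilon\rceil$ examples. If they contain fewer than $m$ distinct prompts, return the table of observed answers.

Let $Z_i=1$ if the $i$th prompt is new, or if the unseen mass before draw $i$ is at most $\varepsilon$. Given the past, $Z_i=1$ with probability at least $\varepsilon$. Thus $\sum_iZ_i$ stochastically dominates $\mathrm{Bin}(M,\varepsilon)$. If we return a table with error above $\varepsilon$, the unseen mass exceeded $\varepsilon$ throughout, so $\sum_iZ_i<m\le\varepsilon M/2$. By Chernoff's bound this has probability at most $e^{-\varepsilon M/8}\le\delta/3$.

Otherwise, run the decoder $R=\lceil\log(3/\delta)\rceil$ times on $m$ distinct prompts. The combined list has no correct program with probability at most $\delta/3$. Draw $\lceil\ln(3RL/\delta)/\varepsilon\rceil$ fresh examples, and return a listed program consistent with their answers. By a union bound, some listed program with error above $\varepsilon$ is consistent with probability at most $\delta/3$. ∎

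## Appendix B: Proofs from Section 3

### B.1 Proof of Theorem 3.1

Let $x_0,\dots,x_v$ be shattered. For each $\sigma\in\{0,1\}^v$, fix a generator $f_\sigma$ whose answer on $x_i$ is $\sigma_i$ for $1\le i\le v$. Suppose $M$ examples suffice.

Draw $\sigma$ uniformly. Give $x_0$ mass $1-16\varepsilon$ and each other $x_i$ mass $16\varepsilon/v$. The prompts are independent of $\sigma$. Each distinct prompt has at most $2^{b+1}$ possible outputs, and the expected number of distinct prompts is at most $1+16\varepsilon M$. Hence
$$I(\sigma;\text{data})\le(b+1)(1+16\varepsilon M).$$

A predictor with error at most $\varepsilon$ is wrong on at most $v/16$ of $x_1,\dots,x_v$. The expected fraction of wrong predictions is therefore at most $1/16+\delta<1/4$. Let $h_2$ be the binary entropy. Independence of the $\sigma_i$, Fano's inequality and concavity give
$$I(\sigma;\text{data})\ge\sum_i I(\sigma_i;\text{data})\ge v\,(1-h_2(1/4))\ge v/6.$$
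So $16\varepsilon M\ge v/(6(b+1))-1\ge v/(12(b+1))$, which is the first bound.

Since $v>b+1$, two generators $f_\sigma,f_{\sigma'}$ with $\sigma\ne\sigma'$ have the same output on $x_0$. Choose $i$ with $\sigma_i\neq\sigma'_i$. Put mass $2\varepsilon$ on $x_i$ and the rest on $x_0$. If $x_i$ is never drawn, the two targets give identical data, and for one of them the learner errs on $x_i$ with conditional probability at least $1/2$. Thus $\delta\ge\frac12(1-2\varepsilon)^M\ge\frac12e^{-4\varepsilon M}$. ∎

### B.2 Proof of Theorem 3.2

Use the construction of Section 3.2. Set
$$m=2G(\beta+3),\qquad V=m(n+b)+s,$$
and let $\chi$ be $mV$-wise independent on pairs $(w,x)$. A *rooted subtree of size $V$* is a set consisting of the root and $V$ other nodes that is closed under taking parents.

**Lemma B.1.** *With probability at least $1-2^{-s}$ over $\chi$, the following holds for all distinct $x_1,\dots,x_m$ and all color sets $C_1,\dots,C_m$ that a thought can name. No rooted subtree of size $V$ has all its non-root nodes alive.*

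*Proof.* Fix the prompts, the color sets and the subtree. The $mV$ colors $\chi(w,x_i)$ are independent and uniform. Each $C_i$ contains a fraction $\ell/(2K)=1/(2G)$ of the colors. So all $V$ nodes are alive with probability
$$\left(1-\frac1{2G}\right)^{mV}\le e^{-(\beta+3)V}.$$

A rooted subtree is determined by visiting its $V+1$ nodes in breadth-first order and recording which of the $2^\beta$ children of each are present. The record has length $2^\beta(V+1)$ and exactly $V$ ones. The number of subtrees is thus at most
$$\binom{2^\beta(V+1)}{V}\le(2e\,2^\beta)^V.$$

There are at most $2^{m(n+b)}$ choices of prompts and color sets. The total failure probability is at most
$$2^{m(n+b)}\big(2e\,2^\beta e^{-\beta-3}\big)^V\le2^{m(n+b)}(2e^{-2})^V\le2^{m(n+b)-V}=2^{-s}.\qquad∎$$

Fix a key satisfying the lemma. Because the lemma covers all data, it applies even when the prompts and thoughts depend on the key.

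The search reaches fewer than $V$ alive nodes, since otherwise the first $V$ reached, together with the root, would form a forbidden subtree. It therefore uses at most $V2^\beta m=\mathrm{poly}(s,n)$ hash evaluations. Each $C_i$ consists of colors missing from the true path on $x_i$, so the true leaf is reached. After removing padding, we have a deterministic $(m,L)$-decoder with $L\le\min\{V,2^s\}$. Hence $\log L=O(\lambda)$.

By the choice of $\ell$, either $G=1$ or $G<4K/(b-\log K)$. Since $K\beta<2s$,
$$m=O\left(\frac{s}{b-\log K}+\log s\right).$$
A thought is computed with $K$ hash evaluations. Lemma A.1 now gives the first claim. Finally, $K\le s$, so $b\ge2\log s$ implies $b-\log K\ge b/2\ge2$, which gives the second. ∎

## Appendix C: Proofs from Section 4

### C.1 Proof of Theorem 4.1

**(a)** Use $m$, $V$ and the key from Appendix B.2, and set $\tau=\varepsilon/(2mV)$. Search from the root. At each child $w$ of a reached node, query whether $\chi(w,x)$ belongs to the set named by the thought, and continue through $w$ if the reply is *no*. Every node on the true path receives *no*.

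Suppose the search reaches $V$ non-root nodes. A random example eliminates each of them with probability less than $\tau$. So all $V$ survive $m$ random examples with probability greater than $1/2$. By diffuseness, those examples have distinct prompts with probability at least $1-m^22^{-s/2}>1/2$. Both events then hold for some sample, contradicting Lemma B.1.

For each program $P$ reached, query whether the answer differs from $\mathrm{Eval}(P,x)$. The true program receives *no*, and any program receiving *no* has error below $\tau\le\varepsilon$.

**(b)** Put $q=2^{b+1}$ and $\Gamma=10sQ/\tau$. We may assume $q\le s$, since otherwise the claim holds. Fix one generator for each parity $P\in\mathbb F_2^s$. Write $y(P,x)$ for its output, which takes at most $q$ values.

Consider a nonempty rectangle $R\times A$ of parities and prompts. Call a predicate $\phi$ *frequent* if
$$\Pr_{(P,x)\in R\times A}[\phi(x,y(P,x))=1]\ge\frac{\tau}{10Q}.$$
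Let $R_\phi$ be the set of $P\in R$ with $\phi(x,y(P,x))=0$ for all $x\in A$. Call the rectangle *stable* if $|R_\phi|\le|R|/(10Q)$ for every frequent $\phi$.

Suppose a frequent $\phi$ violates stability. By averaging, some output value $c$ satisfies
$$\Pr_{(P,x)\in R\times A}[y(P,x)=c\text{ and }\phi(x,c)=1]\ge\frac{\tau}{10Qq}\ge\frac1\Gamma.$$
Let $A'=\{x\in A:\phi(x,c)=1\}$. The value $c$ occurs in $R\times A$ but nowhere in $R_\phi\times A'$. Each side has shrunk by a factor of at most $\Gamma$. Starting from the full rectangle, this step can happen fewer than $q$ times. We thus obtain a stable rectangle with
$$|R|,|A|\ge2^s\Gamma^{-q}.$$

Assume for contradiction that $\Gamma^{2q}\le2^s/40$. Then the uniform distribution on $A$ is diffuse. Draw $P$ uniformly from $R$, and consider the run in which each query is answered *yes* exactly when it is frequent. This run is independent of $P$.

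Each reply is illegal for at most a $1/(10Q)$ fraction of $R$. For frequent queries this is stability, and for the others it is Markov's inequality. Let the actual oracle give this reply whenever it is legal. With probability at least $9/10$, the learner's output then equals the output $h$ of the run that is independent of $P$.By Parseval's identity,
$$\sum_{P\in\mathbb F_2^s}\Big(\mathbb E_{x\in A}(-1)^{h(x)+\langle P,x\rangle}\Big)^2=\frac{2^s}{|A|}\le\Gamma^q.$$
So $h$ has error at most $1/4$ for at most $4\Gamma^q\le|R|/10$ parities. The learner succeeds with probability at most $1/5$, a contradiction.

Therefore $2^{b+2}\log\Gamma>s-6\ge s/2$, which gives the claim. ∎

### C.2 Proof of Theorem 4.2

Use the construction of Section 4.2. Set $m=\lceil3D/b\rceil$, and let $v$ be $m$-wise independent.

For a nonempty affine subspace $W\subseteq\mathbb F_2^D$, let $\mathrm{Pol}_j(W)$ be the space of functions $W\to\mathbb F_2$ of degree at most $j$. The *rank* of $W$ is $\dim W+1=\dim\mathrm{Pol}_1(W)$. Let $I_W\subseteq\mathrm{Pol}_2(W)$ be the linear span of the restrictions to $W$ of the $N$ functions defining $U$.

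**Lemma C.1.** *With probability at least $1-2^{-E}$, for all distinct $x_1,\dots,x_m$, the common kernel of $v(x_1),\dots,v(x_m)$ has dimension less than $r$.*

*Proof.* Fix the prompts and $r$ linearly independent vectors. All the vectors lie in the common kernel with probability $2^{-rbm}$. There are at most $2^{nm+rD}$ such choices. Since $rbm\ge2nm$ and $rbm\ge3rD$, we have $rbm\ge nm+3rD/2$. The failure probability is at most $2^{-rD/2}\le2^{-E}$. ∎

**Lemma C.2.** *With probability at least $1-3\cdot2^{-E}$, both of the following hold.*

*(i) Every $P\in\{0,1\}^s$ is a prefix of some $u\in U$.*

*(ii) Every affine subspace $W$ of rank $k\le r$ satisfies $\dim(\mathrm{Pol}_2(W)/I_W)\le3k/2$.*

*Proof.* The events $u\in U$ are pairwise independent, each with probability $2^{-N}$. By Chebyshev's inequality, a fixed $P$ has no extension in $U$ with probability at most $2^{-(D-s-N)}$. So (i) fails with probability at most $2^{2s+N-D}\le2^{-E}$.

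Fix $W$ of rank $k$. Restriction to $W$ is a surjective linear map onto $\mathrm{Pol}_2(W)$, so the $N$ restrictions are independent and uniform. Also, $\dim\mathrm{Pol}_2(W)\le k^2\le E$.

If (ii) fails for $W$, then $c=\lfloor3k/2\rfloor+1$ linearly independent functionals on $\mathrm{Pol}_2(W)$ annihilate all $N$ restrictions. By a union bound over the functionals, this has probability at most $2^{cE-cN}\le2^{-15Ek}$. Each $W$ of rank $k$ is the affine span of $k$ points, so there are at most $2^{Dk}=2^{14Ek}$ of them. Thus (ii) fails with probability at most $\sum_{k\ge1}2^{-Ek}\le2\cdot2^{-E}$. ∎

Since $E\ge s+1$, the key satisfies both lemmas with probability at least $1-2^{1-s}$. Fix such a key. By (i), the base class realizes $\mathcal H$.

Let $W$ have rank $k\le r$. For $a\in\mathrm{Pol}_1(W)$, define
$$J_a=\{p\in\mathrm{Pol}_1(W):\ ap\in I_W+(1+a)\,\mathrm{Pol}_1(W)\},\qquad\kappa(a)=k-\dim J_a.$$
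Let $W_a\subseteq W$ be the common zero set of $J_a$. These objects are computable by linear algebra in time $\mathrm{poly}(D)$. If $W_a$ is nonempty, its rank is $\kappa(a)$.

**Lemma C.3.** *If $u\in U\cap W$ and $a(u)=1$, then $u\in W_a$. Moreover, $\kappa(a)+\kappa(1+a)\le3k/2$ for every $a$.*

*Proof.* For $p\in J_a$, write $ap=g+(1+a)p'$ with $g\in I_W$. Evaluating at $u$ gives $p(u)=0$.

Let $Y_a$ be the image of $a\,\mathrm{Pol}_1(W)$ in $\mathrm{Pol}_2(W)/I_W$, and let $Y=Y_a+Y_{1+a}$. The map $p\mapsto ap$ sends $\mathrm{Pol}_1(W)$ onto $Y/Y_{1+a}$ with kernel $J_a$. Hence
$$\kappa(a)=\dim Y-\dim Y_{1+a}.$$
Symmetrically, $\kappa(1+a)=\dim Y-\dim Y_a\le\dim Y_{1+a}$. The sum is at most $\dim Y$, which is at most $3k/2$ by Lemma C.2(ii). ∎

Define $H(a)=1$ if $\kappa(a)>3k/4$, and $H(a)=0$ otherwise. By Lemma C.3, $H(a)=1$ implies $H(1+a)=0$. Let $e_1,\dots,e_D\in\mathrm{Pol}_1(W)$ be the coordinate functions.

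> **Search$(W)$.**
> 1. For each $i$, take the majority of $H(a+e_i)\oplus H(a)$ over $\lceil8\ln(2D)\rceil$ independent uniform choices of $a\in\mathrm{Pol}_1(W)$. Output the resulting vector.
> 2. Draw a fresh uniform $a$. If $H(a)=0$ and $W_a\neq\emptyset$, call Search$(W_a)$.

The rank decreases at each call. So Search runs in time $\mathrm{poly}(D)$ and outputs at most $k$ vectors.

**Lemma C.4.** *For each $u\in U\cap W$, Search$(W)$ outputs $u$ with probability at least $\frac12k^{-10}$.*

*Proof.* We use strong induction on $k$. Let $\gamma=\Pr_a[a(u)=1\text{ and }H(a)=0]$.

*Case 1: $\gamma<1/16$.* If $a(u)=0$ and $H(a)=1$, then $(1+a)(u)=1$ and $H(1+a)=0$. This event therefore also has probability at most $\gamma$, and so
$$\Pr_a[H(a)\ne a(u)]\le2\gamma<1/8.$$
Both $a$ and $a+e_i$ are uniform. Each vote in Step 1 thus equals $(a+e_i)(u)\oplus a(u)=u_i$ with probability at least $3/4$. By Hoeffding's inequality, each majority is wrong with probability at most $1/(2D)$. Step 1 outputs $u$ with probability at least $1/2$.

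*Case 2: $\gamma\ge1/16$.* With probability at least $1/16$, Step 2 draws $a$ with $a(u)=1$ and $H(a)=0$. Then $W_a$ contains $u$ and has rank at most $3k/4$. In particular, this case cannot arise for $k=1$. By induction, $u$ is output with probability at least
$$\frac1{16}\cdot\frac12\left(\frac{3k}4\right)^{-10}\ge\frac12k^{-10},$$
because $(4/3)^{10}>16$. ∎

Now suppose we are given the thoughts $v(x_i)u$ on $m$ distinct prompts. Gaussian elimination finds the affine space $W$ of all vectors consistent with them. It contains $u$, and has rank at most $r$ by Lemma C.1.

Run Search$(W)$ independently $2r^{10}$ times, and list the first $s$ bits of every output. By Lemma C.4, the true program is listed with probability at least $1-1/e>1/2$. This is an $(m,L)$-decoder with
$$m=O\left(\frac sb+\frac{n^2}{b^3}\right),\qquad L\le\min\{2r^{11},2^s\}.$$
Since $\log L=O(\lambda)$, Lemma A.1 completes the proof. ∎

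## Appendix D: Proof of Theorem 5.1

The assumption $b\le s/\log(sn)$ gives $\lambda\le s/b$. The upper bound follows from Theorem 3.2 if $b\ge2\log s$, and from Theorem 4.2 if $n\le b\sqrt s$.

For the lower bound, we show that the VC dimension is $\Omega(S\log S)$. This order is known for finite automata (Ishigami and Tani, 1997), and we give a construction in the present model.

Let $k$ be the largest integer with $3\cdot2^k\le S$. Choose an arbitrary word $\sigma_i\in\{0,1\}^k$ for each $i\in\{0,1\}^k$. The machine has the following states.

- A start state moves left onto the input.
- A binary tree of $2^k-1$ states reads the last $k$ input bits from right to left. If they form $i$, the machine enters the state named $\sigma_i$.
- There is a state for each of the $2^{k+1}-2$ nonempty words of length at most $k$. On reading $1$, it drops the first letter of its word and moves left. On reading $0$, it enters the sink for that first letter.
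- Two sinks stay in place, writing $0$ and $1$ respectively.

Unspecified transitions are arbitrary. There are $3\cdot2^k\le S$ states. On input $01^ji$ with $0\le j<k$, the machine writes letter $j+1$ of $\sigma_i$ from step $2k+2\le T$ onward. These $k2^k=\Omega(S\log S)$ inputs have length at most $2k\le n-1$, and they are shattered. For large $S$, the condition $b\le s/\log(sn)$ ensures the hypothesis of Theorem 3.1, which gives the lower bound.

For complete traces, restrict each $\sigma_i$ to $\{0^k,1^k\}$ and use only the $2^k=\Omega(S)$ inputs $0i$. They are shattered, and the entire trace on $0i$ depends only on $\sigma_i$. Each prompt therefore has just two possible traces. The entropy argument of Appendix B.1, with one bit per distinct prompt, gives $\Omega(S/\varepsilon)$ examples. ∎
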